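# The sizes of conically independent generators of cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S$ be a set of $m$ vectors whose conic hull is $\mathbb{R}^d$. A conically independent generator contained in $S$ has between $d+1$ and $2d$ elements. We ask which of these sizes occur. Every nonempty set of sizes in this range is possible. If all positive circuits of $S$ have at most $c$ elements, then consecutive sizes differ by at most $c(c-2)$, and this is optimal up to a factor $O(\log c)$. For rational input, the largest size is NP-hard to approximate within any constant factor below two, so deleting redundant vectors in an arbitrary order already achieves the best possible ratio unless P = NP. Finally, we decide whether the size $2d-k$ occurs in time $m^{O(k^2)}$ times a fixed polynomial, and we show that the quadratic exponent is necessary under the Exponential Time Hypothesis.

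**Keywords:** conically independent; cone; frame; positive basis; lower bounds
**MSC Subject Classification:** 90C25, 52A20, 68Q17

## 1 Introduction

Let $S\subseteq\mathbb{R}^n$ be finite. If we keep deleting vectors that are nonnegative combinations of the remaining ones, we arrive at a conically independent generator of $\operatorname{cone}(S)$, or *frame* for short. Every frame arises from some order of deletion, and different orders may give different sizes. We call the set of these sizes the *spectrum* of $S$. Section 2 has the precise definitions.

Mayer and von der Warth [1, Theorem 16] prove that a frame has at most twice as many elements as a minimum cardinality generator. Their decomposition reduces questions about the spectrum to the case $\operatorname{cone}(S)=\mathbb{R}^d$. There frames are known as positive bases and have between $d+1$ and $2d$ elements [2]. We show how much more can be said, and computed, in this case.

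1) Every nonempty subset of $\{d+1,\dots,2d\}$ is a spectrum (Theorem 7). If the positive circuits of $S$ have at most $c$ elements, then the largest possible gap in the spectrum lies between $\Omega(c^2/\log c)$ and $c(c-2)$ (Theorems 8 and 10).
2) By [1], any frame approximates the largest frame within a factor of two. No smaller constant is achievable in polynomial time unless P = NP (Theorem 15).
3) A frame of size exactly $2d-k$ can be found, if there is one, in time $|S|^{2k^2+k}$ times a fixed polynomial (Algorithm 16). Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(k^2)$ (Theorem 20).

The third statement is the main one. A frame of size $2d-k$ consists of $k$ vectors together with opposite pairs modulo their span, so one might expect an exponent linear in $k$. However, each of the $k$ vectors needs its own separating functional. These functionals together have $\Theta(k^2)$ free coordinates, in which we encode a clique.

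The structure of a single positive basis was described by Shephard [3], whose argument we use in Lemma 13. Gaps between the sizes of irredundant generating sets go back to Tarski's interpolation theorem [4], and [5] studies the analogous question for bases of permutation groups. For the arc vectors of a digraph, frames are the minimal strongly connected spanning subgraphs. There a *smallest* frame can be approximated within $3/2$ [6], and the existence of a frame of size *at most* $2d-k$ is fixed-parameter tractable in $k$ [7]. We know of no earlier results on the complexity of finding a largest frame, or a frame of size exactly $2d-k$, in a set of vectors. We leave open the logarithmic factor in 1) and the best constant in the exponent in 3).

In the application considered in [1], the vectors are linear objective functions, and an objective is discarded when it is a nonnegative combination of the others. The spectrum lists how many objectives can survive. It follows from our results that it is coNP-complete to decide whether this number is independent of the order of deletion.

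## 2 Preliminaries

Throughout, $S\subseteq\mathbb{R}^n$ is finite, $m:=|S|$ and $[r]:=\{1,\dots,r\}$. In algorithmic statements $S$ is rational, and $\langle S\rangle$ denotes its binary encoding length.

**Definition 1** (Generator, Frame, Spectrum): A *generator* is a subset $T\subseteq S$ with $\operatorname{cone}(T)=\operatorname{cone}(S)$. A *frame* of $S$ is an inclusion-minimal generator. We set
$$\operatorname{spec}(S):=\{|T| : T\text{ is a frame of }S\}.$$
A *gap* is the difference of two consecutive elements of $\operatorname{spec}(S)$.

As in [1], let $L$ be the largest linear subspace of $\operatorname{cone}(S)$, and write $T_L:=T\cap L$ and $T_C:=T\setminus L$.

**Lemma 2**: Let $T$ be any frame of $S$. Then $\operatorname{spec}(S)=|T_C|+\operatorname{spec}(S_L)$. Moreover, $B\cup T_C$ is a frame of $S$ for every frame $B$ of $S_L$.

*Proof*: Every frame $T'$ of $S$ satisfies $|T'_C|=|T_C|$, and $T'_L$ is a frame of $S_L$, see the proof of [1, Theorem 16].

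Conversely, $B\cup T_C$ generates $L+\operatorname{cone}(T_C)=\operatorname{cone}(S)$. No element of $B$ can be deleted, because the part of a generator that lies in $L$ generates $L$ [1, Lemma 11]. If an element of $T_C$ could be deleted, then it could also be deleted from $T$. □

Both $S_L$ and one frame $T$ can be computed in polynomial time [1, Section 4]. All our results therefore carry over to general cones, with sizes shifted by $|T_C|$. **From now on we assume $\operatorname{cone}(S)=\mathbb{R}^d$ with $d\ge1$.**

**Remark 3** (Farkas' lemma): A finite subset of a linear space $W$ has conic hull $W$ if and only if no nonzero linear functional on $W$ is nonpositive on it.

**Definition 4** (Positive circuit): A *positive circuit* is an inclusion-minimal nonempty set of vectors that has a linear dependence with positive coefficients.

**Remark 5**: Every element $v$ of a generator $T$ lies in a positive circuit contained in $T$. Indeed, $-v\in\operatorname{cone}(T)$ implies $-v\in\operatorname{cone}(T\setminus\{v\})$. By Carathéodory's theorem, $-v$ is a positive combination of linearly independent vectors of $T\setminus\{v\}$.

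**Remark 6** (Digraphs): Consider a digraph on $\{0,\dots,d\}$. Let $e_1,\dots,e_d$ be the unit vectors, put $e_0:=0$, and identify the arc $(a,b)$ with its *arc vector* $e_b-e_a$.

A set of arcs has conic hull $\mathbb{R}^d$ if and only if it forms a strongly connected spanning subgraph. If it does, then each $\pm e_a$ is a sum along a path. If it does not, then some nonempty proper vertex set $U$ has no entering arc, and Remark 3 applies to the functional $e_a\mapsto \mathbf 1_U(a)-\mathbf 1_U(0)$. The positive circuits are the directed cycles.

## 3 Sizes of conically independent generators

We first observe that the bounds $d+1$ and $2d$ are the only restrictions on the spectrum, even if we count frames with multiplicity.

**Theorem 7**: Let $N_1,\dots,N_d$ be nonnegative integers, not all zero. Then there is a finite $S\subseteq\mathbb{Z}^d$ with $\operatorname{cone}(S)=\mathbb{R}^d$ that has exactly $N_r$ frames of size $d+r$ for every $r\in[d]$.

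*Proof*: Let $\rho$ be the largest index with $N_\rho>0$, and put $v_r:=e_r+\dots+e_d$. Let $S$ consist of
$$-e_1,\dots,-e_d,\qquad e_1,\dots,e_{\rho-1},\qquad jv_r\quad(r\in[d],\ 1\le j\le N_r).$$
A subset has conic hull $\mathbb{R}^d$ if and only if it contains all $-e_i$ and the supports of its other elements cover $[d]$.

Covering $d$ requires some $jv_r$. The supports of these vectors are nested, so a frame contains exactly one of them. Its remaining nonnegative vectors are then $e_1,\dots,e_{r-1}$. Conversely, each such choice is a frame, and it has size $d+r$. □

Large gaps in this example come from large positive circuits. We now show that such circuits are necessary. The descent in the proof is that of Tarski [4], and the task is to bound the growth in one step.

**Theorem 8**: If every positive circuit in $S$ has at most $c$ elements, then every gap is at most $c(c-2)$.

*Proof*: Let $T\neq B$ be frames and pick $v\in T\setminus B$. Choose an inclusion-minimal $D\subseteq B\setminus T$ such that $U:=(T\setminus\{v\})\cup D$ is a generator. We claim that $|D|\le(c-1)^2$.

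By Remark 5 there is a positive circuit $C\subseteq T$ through $v$. For each $e\in C\setminus\{v\}$ there is also a positive circuit $C_e\subseteq U$ through $e$.

Let $a\in D$. By the minimality of $D$ and Remark 3, some $f\ne0$ is nonpositive on $U\setminus\{a\}$. Since $T$ is a generator, $f(v)>0$. Hence $f(e)<0$ for some $e\in C\setminus\{v\}$. Then $f$ is positive on an element of $C_e\setminus\{e\}$, and this element can only be $a$. So $D$ is covered by the sets $C_e\setminus\{e\}$, which proves the claim.

Any frame $T'\subseteq U$ now satisfies
$$|T'|\le|T|+c(c-2),\qquad |T'\setminus B|<|T\setminus B|.$$
Repeating this step leads from $T$ to $B$. If $|T|<|B|$ are consecutive elements of the spectrum, then some step goes from a size at most $|T|$ to a size at least $|B|$. □

The construction of Theorem 7 only gives gaps that are linear in $c$. To get close to $c^2$, we use large digraphs in which all paths between two terminals are short.

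**Lemma 9**: For every $j\ge0$ there is a digraph $G_j$ on $n_j:=3\cdot2^j-2$ linearly ordered vertices with the following properties.

1) Every vertex except the first has a *backward* arc to its predecessor. All other arcs are *forward*, that is, they go to later vertices.
2) Every vertex lies on a path of forward arcs from the first to the last vertex.
3) Every simple directed path from the first to the last vertex has at most $2j+2$ vertices.

*Proof*: Let $G_0$ be a single vertex. For $j\ge1$, list a new vertex $a$, two copies $G'$ and $G''$ of $G_{j-1}$, and a new vertex $b$, in this order. Let $a',b'$ and $a'',b''$ be the first and last vertices of the copies. Add the forward arcs
$$(a,a'),\quad(a,a''),\quad(b',b),\quad(b'',b)$$
and the backward arcs $(a',a)$, $(a'',b')$ and $(b,b'')$. Properties 1) and 2) follow by induction.

For 3), consider a simple path from $a$ to $b$. It can leave $G'$ only through $(b',b)$. If it uses $(a'',b')$, then it is therefore the path $a,a'',b',b$. Otherwise it consists of $a$, a path from the first to the last vertex of one copy, and $b$. In both cases it has at most $2j+2$ vertices. □

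**Theorem 10**: For all sufficiently large $c$ there is a set $S$ of arc vectors whose positive circuits have at most $c$ elements and which has exactly two frames. Their sizes differ by at least
$$\Big(\frac1{16}-o(1)\Big)\frac{c^2}{\log_2c}.$$

*Proof*: Let $j$ be maximal with $6\cdot2^j\le c$, and let $h:=\lfloor(c-1)/(4j+2)\rfloor$. Concatenate $h$ copies of $G_j$ by identifying the last vertex of each copy with the first vertex of the next. Subdivide every forward arc once, and call the set of resulting arcs $F$. Let $R$ be the set of backward arcs. Finally, add an arc $v$ from the very last vertex to the very first.

A directed cycle that avoids $v$ stays in one copy, so it has at most $2n_j\le c$ arcs. A directed cycle through $v$ traverses each copy from its first to its last vertex. By Lemma 9.3) it has at most $(4j+2)h+1\le c$ arcs.

Every generator contains $F$, because of the subdivision vertices. By Lemma 9.2), $F\cup\{v\}$ is a generator. The set $F\cup R$ is a generator as well. Without $v$, every path from the last vertex to the first uses all of $R$. Hence these two sets are the only frames, and their sizes differ by $h(n_j-1)-1$. It remains to note that $n_j>c/4-2$ and $j\le\log_2c$. □

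Our algorithm needs a description of the frames near the upper end of the range. In the rest of this section, $0\le k\le d-1$.

**Definition 11** (Pair, Cross): Let $Z\subseteq S$ be a linearly independent set of size $k$, and let $W:=\operatorname{span}(Z)$. A *$Z$-pair* is a set $\{p,q\}\subseteq S\setminus W$ such that $p+\alpha q\in W$ for some $\alpha>0$. Its *sum* is $p+\alpha q$, which is determined up to a positive factor. Its *line* is the span of the image of $p$ in $\mathbb{R}^d/W$.

A *$Z$-cross* is a set of $d-k$ pairs whose lines span $\mathbb{R}^d/W$. For a set $P$ of pairs, $w(P)$ denotes the set of their sums.

**Lemma 12**: Let $P$ be a $Z$-cross and $T:=Z\cup\bigcup P$. Then $|T|=2d-k$, and every generator contained in $T$ contains $\bigcup P$. Moreover, $T$ is a frame if and only if

1) $\operatorname{cone}(Z\cup w(P))=W$, and
2) for each $z\in Z$ there is a linear functional $f_z$ on $W$ with $f_z(z)=1$ that is nonpositive on $(Z\setminus\{z\})\cup w(P)$.

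*Proof*: Write $P=\{\{p_i,q_i\}:i\in[d-k]\}$. Up to positive factors, the images of the $p_i$ and $q_i$ in $\mathbb{R}^d/W$ form a basis and its negative. This gives the first two assertions.

Let $Z'\subseteq Z$. If $\operatorname{cone}(Z'\cup w(P))=W$, then $\operatorname{cone}(Z'\cup\bigcup P)$ contains $W$ and maps onto $\mathbb{R}^d/W$, so it is $\mathbb{R}^d$. For the converse, apply the linear map $\mathbb{R}^d\to W$ that fixes $W$ and sends every $q_i$ to $0$. It sends $p_i$ to the sum of the $i$-th pair. Thus
$$Z'\cup\textstyle\bigcup P\text{ is a generator}\iff\operatorname{cone}(Z'\cup w(P))=W.$$
Now take $Z'=Z$ and $Z'=Z\setminus\{z\}$, and use Remark 3. Under 1), a nonzero functional that is nonpositive on $(Z\setminus\{z\})\cup w(P)$ must be positive on $z$. □

The next proof is Shephard's diagram argument [3], in the form that we need.

**Lemma 13**: Every frame $T$ of size $2d-k$ can be written as $Z\cup\bigcup P$, where $Z$ is linearly independent of size $k$ and $P$ is a $Z$-cross.

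*Proof*: The space $\mathcal D:=\{x\in\mathbb{R}^T:\sum_{e\in T}x_ee=0\}$ has dimension $d-k$. For $e\in T$, let $g_e\in\mathcal D^*$ be the functional $x\mapsto x_e$. By Remark 5, some $x\in\mathcal D$ is positive in every coordinate. Hence the $g_e$ are nonzero and generate a pointed cone $K$, which spans $\mathcal D^*$.

For each $e\in T$ there is a functional $f$ with $f(e)>0$ that is nonpositive on $T\setminus\{e\}$. Since $\sum_{e'\in T}f(e')g_{e'}=0$, we get
$$g_e\in\operatorname{cone}\{g_{e'}:e'\in T\setminus\{e\}\}.$$
So every extreme ray of $K$ contains $g_e$ for at least two elements $e\in T$.

Choose $d-k$ linearly independent extreme rays. On the $i$-th one choose $g_{p_i}$ and $g_{q_i}=\alpha_ig_{p_i}$, where $p_i\ne q_i$ and $\alpha_i>0$. Let $Z$ consist of the remaining $k$ elements of $T$.

The $g_{p_i}$ form a basis of $\mathcal D^*$. The $i$-th vector of the dual basis is a dependence which says that $p_i+\alpha_iq_i\in\operatorname{span}(Z)$. Therefore the $d$ vectors in $Z\cup\{p_1,\dots,p_{d-k}\}$ span $\mathbb{R}^d$. They form a basis, and the claim follows. □

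## 4 Algorithms and lower bounds

The deletion procedure [1, Algorithm 19] returns a frame in polynomial time, and no frame is more than twice as large. We first show that this guarantee cannot be improved. We use the following result of Dinur, Guruswami, Khot and Regev. A vertex cover of a hypergraph is a set of vertices that meets every edge.

**Theorem 14**: Let $\delta>0$. Given a hypergraph with nonnegative rational vertex weights of total weight $1$, it is NP-hard to distinguish whether some vertex cover has weight at most $\delta$ or every vertex cover has weight at least $1-\delta$.

*Proof*: For $q$-uniform hypergraphs with $q\ge3$, [8] proves hardness with the thresholds $\frac1{q-1}+\eta$ and $1-\eta$, for every $\eta>0$. Take $q$ large and $\eta$ small. □

The reduction attaches a large structure to each vertex, a standard device for problems about largest minimal solutions, compare [9].

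**Theorem 15**: Let $0<\varepsilon<1/2$. It is NP-hard to distinguish
$$\max\operatorname{spec}(S)\ge(2-\varepsilon)d\qquad\text{from}\qquad\max\operatorname{spec}(S)\le(1+\varepsilon)d,$$
even if $S$ is the set of arc vectors of a strongly connected digraph. Hence the size of a largest frame cannot be approximated in polynomial time within a constant factor below $2$, unless P = NP.

*Proof*: Let $\delta:=\varepsilon/3$, which we may assume to be rational. Let $(V,E)$ with weights $\omega$ be an instance of Theorem 14, where $E$ and its members are nonempty. Put $M:=\lceil|V||E|/\delta\rceil$ and $M_v:=\lfloor M\omega(v)\rfloor+1$.

The digraph has a root $o$. For each $v\in V$ it has a path $o=v_0,v_1,\dots,v_{M_v}$, with both the forward arcs $(v_{i-1},v_i)$ and the backward arcs $(v_i,v_{i-1})$. For each $e\in E$ it has a vertex $e$, the arc $(e,o)$, and the *links* $(v_{M_v},e)$ for $v\in e$. Then
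$$d=|E|+\sum_{v\in V}M_v,\qquad M\le d\le(1+2\delta)M.$$

Let $T$ be a frame. It contains all arcs $(e,o)$. It also contains all forward arcs, since $(v_{i-1},v_i)$ is the only arc entering $\{v_i,\dots,v_{M_v}\}$. Together these are $d$ arcs.

Let $X$ be the set of $v$ for which $T$ contains a link starting at $v_{M_v}$. Every $e$ needs an entering arc, so $X$ is a vertex cover. If $v\in X$, then the path of $v$ lies on a directed cycle of $T$ without backward arcs, so $T$ contains none of its backward arcs. If $v\notin X$, then $T$ needs all of them. Hence
$$|T|=d+\lambda+\sum_{v\notin X}M_v,$$
where $\lambda\le|V||E|\le\delta M$ is the number of links in $T$.

If every vertex cover has weight at least $1-\delta$, then
$$|T|\le d+\delta M+(\delta M+|V|)\le(1+3\delta)d.$$

If some vertex cover $X_0$ has weight at most $\delta$, then delete the links of all $v\notin X_0$. The remaining digraph is strongly connected, so it contains a frame $T$. This frame has $X\subseteq X_0$, and thus $|T|\ge d+(1-\delta)M\ge(2-3\delta)d$. □

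Sizes at a bounded distance from $2d$ can nevertheless be recognized in polynomial time.

**Algorithm 16**: Let $0\le k\le d-1$. The following procedure returns a frame of size $2d-k$, or reports that there is none. It runs in time $m^{2k^2+k}\langle S\rangle^{O(1)}$, where the last exponent does not depend on $k$.

Given $Z$ and the set $Q$ of all $Z$-pairs, define $\mathcal F_z$ for $z\in Z$ as follows. It consists of the linear functionals $f$ on $W$ such that $f(z)=1$, $f$ is nonpositive on $Z\setminus\{z\}$, and $\ker f$ is spanned by $k-1$ vectors of $Z\cup w(Q)$.

1: **function** FIND-FRAME-OF-GIVEN-SIZE($S,k$)
2:  **for** each linearly independent $Z\subseteq S$ with $|Z|=k$ **do**
3:   $W\leftarrow\operatorname{span}(Z)$, and $Q\leftarrow$ the set of all $Z$-pairs
4:   **for** each $(f_z)_{z\in Z}\in\prod_{z\in Z}\mathcal F_z$ **do**
5:    $Q'\leftarrow$ the pairs in $Q$ whose sum $w$ has $f_z(w)\le0$ for all $z\in Z$
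6:    **if** the lines of $Q'$ span $\mathbb{R}^d/W$ **then**
7:     **for** each $A\subseteq Q'$ with $|A|\le k$ whose pairs have linearly independent lines **do**
8:      **if** $\operatorname{cone}(Z\cup w(A))=W$ **then**
9:       extend $A$ to a $Z$-cross $P\subseteq Q'$
10:      **return** $Z\cup\bigcup P$
11:  **return** "none"

*Proof*: Correctness: Line 9 is possible because of Line 6. A set returned in Line 10 satisfies Lemma 12.1) by Line 8, and Lemma 12.2) by Line 5. So it is a frame of size $2d-k$.

Conversely, suppose that such a frame exists, and write it as $Z\cup\bigcup P$ using Lemma 13. For $z\in Z$, the functionals allowed by Lemma 12.2) form a nonempty polyhedron. It contains no line, since $Z$ is a basis of $W$. Let $f_z$ be a vertex. Then $f_z$ vanishes on $k-1$ linearly independent vectors of $(Z\setminus\{z\})\cup w(P)$, so $f_z\in\mathcal F_z$. For this choice we have $P\subseteq Q'$, and the test in Line 6 succeeds.

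By Lemma 12.1) and Carathéodory's theorem, there is $A\subseteq P$ with $|A|\le k$ and
$$-\sum_{z\in Z}z\in\operatorname{cone}(Z\cup w(A)).$$
A basis together with the negative of its sum generates $W$, so the test in Line 8 succeeds. Thus the procedure does not reach Line 11.

Runtime: There are at most $m^k$ choices in Line 2. As $|Z\cup w(Q)|\le m^2$, there are at most $m^{2k(k-1)}$ choices in Line 4. There are at most $(|Q|+1)^k\le m^{2k}$ choices in Line 7. Each combination is handled by Gaussian elimination and linear programming on data of polynomial length. □

**Remark 17**: Suppose that $2d-k\in\operatorname{spec}(S)$. If we omit Line 4 and put $Q':=Q$, we obtain a generator $Z\cup\bigcup P$ in time $m^{3k}\langle S\rangle^{O(1)}$. By Lemma 12, any frame inside it has at least $2d-2k$ elements. The quadratic exponent is thus spent entirely on keeping the $k$ vectors of $Z$ irredundant.

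To show that this cost is unavoidable, we store the variables of a formula in the coordinates of the functionals $f_z$.

**Definition 18** (Threshold formula): Let $t,N\ge1$. We use variables $x_{ij}\in\{0,\dots,N\}$ for $i\in[2t]$ and $j\in[t]$, and we call $i$ the *row* of $x_{ij}$. A *literal* is a condition $x_{ij}\le a$ or $x_{ij}\ge a$ with $a\in\{-1,\dots,N+1\}$. A *clause* is a nonempty disjunction of literals in pairwise different variables. A *threshold formula* is a conjunction of clauses.

**Lemma 19**: Let $\Phi$ be a threshold formula in which some literal $x_{ij}\le-1$ occurs, and let $k:=4t$. In time polynomial in $t$, $N$ and the length of $\Phi$, one can construct $S\subseteq\mathbb{Z}^d$ with $\operatorname{cone}(S)=\mathbb{R}^d$ and entries of absolute value at most $N+2$, such that
$$\operatorname{spec}(S)=\begin{cases}\{2d-k-1,\ 2d-k\}&\text{if }\Phi\text{ is satisfiable},\\ \{2d-k-1\}&\text{otherwise.}\end{cases}$$

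*Proof*: Encoding literals: Let $U:=\mathbb{R}^{3t}$, with unit vectors $z_1,\dots,z_{2t},y_1,\dots,y_t$. Put
$$Z_0:=\{z_1,\dots,z_{2t}\},\qquad \bar z:=z_1+\dots+z_{2t},$$
$$F:=\{-z_i:i\in[2t]\}\cup\{-y_j,\ y_j-N\bar z:j\in[t]\}.$$
We identify literals with vectors as follows, noting that different literals get different vectors:
$$x_{ij}\le a\quad\longleftrightarrow\quad (y_j-az_i)-(N+2)(\bar z-z_i),$$
$$x_{ij}\ge a\quad\longleftrightarrow\quad -(y_j-az_i)-(N+2)(\bar z-z_i).$$
For any set $\Lambda$ of literals we claim:

1) $Z_0\cup F$ generates $U$.
2) If $i\ne i'$, then $(Z_0\setminus\{z_i,z_{i'}\})\cup F\cup\Lambda$ does not generate $U$.
3) $(Z_0\setminus\{z_i\})\cup F\cup\Lambda$ generates $U$ if and only if the literals of $\Lambda$ in row $i$ have no common solution.

For 1), the cone contains all $\pm z_i$ and $-y_j$, and hence also all $y_j$.

For 2), take the functional that is $1$ on $z_i$ and $z_{i'}$ and $0$ on the other unit vectors. It is nonpositive on $F$. It is negative on every literal, since $|a|\le N+1$. Now use Remark 3.

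For 3), the nonzero functionals that are nonpositive on $(Z_0\setminus\{z_i\})\cup F$ are exactly the positive multiples of those $f$ with
$$f(z_i)=1,\qquad f(z_{i'})=0\ \ (i'\ne i),\qquad \nu_j:=f(y_j)\in[0,N]\ \ (j\in[t]).$$
Such an $f$ is negative on every literal outside row $i$. It is nonpositive on a literal in row $i$ if and only if that literal holds for $x_{ij}=\nu_j$. All thresholds are integers, so a real solution exists if and only if an integer solution does. Remark 3 gives the claim.

Construction: We form lists $\Omega_1,\dots,\Omega_J\subseteq U$. There is one list for each clause, containing its literals, and one singleton list for each vector of $F$. Let $\mathbb{R}^d:=U\oplus\mathbb{R}^J$, with new unit vectors $e_1,\dots,e_J$, and set
$$S:=Z_0\cup\{-e_\gamma:\gamma\in[J]\}\cup\{e_\gamma+w:\gamma\in[J],\ w\in\Omega_\gamma\}.$$
Then $d=3t+J$, so $2d-k=2J+2t$.

We say that $T\subseteq S$ *chooses* $w$ from $\Omega_\gamma$ if $e_\gamma+w\in T$. Then $\operatorname{cone}(T)=\mathbb{R}^d$ if and only if

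(a) $T$ contains every $-e_\gamma$ and chooses at least one vector from every list, and

(b) $T\cap Z_0$ and the chosen vectors together generate $U$.

Indeed, the new coordinates force (a), and projecting onto $U$ gives (b). Conversely, under (a) and (b) the cone contains $U$ and therefore all $\pm e_\gamma$. Note that (a) forces all of $F$ to be chosen. In particular, $\operatorname{cone}(S)=\mathbb{R}^d$ by 1).

Frames containing $Z_0$: Let $T\supseteq Z_0$ be a frame. By 1), one choice per list suffices, so $T$ makes exactly one choice per list and $|T|=2d-k$. No $z_i$ can be deleted, so by 3) the chosen literals of each row have a common solution. Different rows have different variables. Hence $\Phi$ is satisfiable.

Conversely, given a satisfying assignment, take $Z_0$ and all $-e_\gamma$, and choose all of $F$ and one true literal from each clause. This set is a generator by 1). By (a) and 3), none of its elements can be deleted. So it is a frame of size $2d-k$.

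Other frames: Let $T\not\supseteq Z_0$ be a frame. By 2) it misses exactly one $z_i$. By 3), its chosen literals in row $i$ have no common solution. Each literal restricts a single variable to an interval, so already one or two chosen literals, in a single variable, have no common solution.

If there are two, they are chosen from different lists, because no clause mentions a variable twice. We can therefore reduce to one choice per list while keeping these literals. By 3) the result is still a generator. As $T$ is a frame, it already makes exactly one choice per list, and $|T|=2d-k-1$.

Finally, such a frame exists. If the literal $x_{ij}\le-1$ occurs in $\Phi$, then $S\setminus\{z_i\}$ is a generator by 3). □

The Exponential Time Hypothesis (ETH) states that 3-SAT on $r$ variables cannot be solved in time $2^{o(r)}$. Under ETH, there is no algorithm that decides whether a graph on $N$ vertices has a clique of size $K$ in time $g(K)N^{o(K)}$, for any computable function $g$ [10]. Our encoding of cliques adapts Chan's reduction to covering by boxes [11].

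**Theorem 20**: Assume ETH. Then there is no algorithm that decides whether $2d-k\in\operatorname{spec}(S)$ in time $g(k)\langle S\rangle^{o(k^2)}$, for any computable function $g$. This holds even for integer vectors with entries bounded by a polynomial in $m$, and under the promise that the spectrum is $\{2d-k-1\}$ or $\{2d-k-1,2d-k\}$.

*Proof*: Let $G$ be a graph on $\{0,\dots,N\}$, and let $2\le K\le N+1$. Put $t:=\lceil\sqrt K\rceil$. Among the $2t^2\ge2K$ variables of Definition 18, select different variables $u_1,\dots,u_K,v_1,\dots,v_K$. The formula $\Phi$ has two kinds of clauses.

For $h\in[K]$ and $0\le a<N$, it contains
$$(u_h\ge a+1)\vee(v_h\le a).\tag{1}$$
For $1\le h<h'\le K$ and all vertices $a,b$ that are equal or nonadjacent, it contains
$$(u_h\le a-1)\vee(v_h\ge a+1)\vee(u_{h'}\le b-1)\vee(v_{h'}\ge b+1).\tag{2}$$

If $a_1,\dots,a_K$ form a clique, then $u_h=v_h=a_h$ satisfies $\Phi$. Conversely, in any solution the clauses (1) give $v_h\le u_h$. All four literals of (2) are then false for $a=u_h$ and $b=u_{h'}$. So this clause is not part of $\Phi$, which means that $u_h$ and $u_{h'}$ are different and adjacent. Hence $\Phi$ is satisfiable if and only if $G$ has a clique of size $K$.

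The clause (2) with $a=b=0$ contains the literal $u_h\le-1$, so Lemma 19 applies. It yields $S$ in time $(N+1)^{O(1)}$, with $m\ge N$ and
$$k^2=16\lceil\sqrt K\rceil^2\le64K.$$
An algorithm as in the statement would therefore decide the clique problem in time $g'(K)N^{o(K)}$ for some computable $g'$, contradicting [10]. □

**Corollary 21**: It is coNP-complete to decide whether all frames of $S$ have the same size.

*Proof*: Two frames of different sizes can be verified by linear programming. The reduction in Theorem 20 runs in polynomial time, and it produces frames of two different sizes exactly when $G$ has a clique of size $K$. □
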